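\documentclass[a4paper,reqno,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\LC}{\mathsf{LC}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\nd}[1]{\langle #1\rangle}

\begin{document}

\title{An inverse theorem for the diameter of the weight polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weighted game is known to determine its normalized weights $w$ up to an $\ell_1$-error of order $\Delta/\tau$, where $\Delta$ is the maximum weight, $q\in(0,1)$ is the quota, and $\tau=\min\{q,1-q\}$. We show that a large error always has an arithmetic cause. If the weight polytope has diameter at least $\Delta/(\tau M)$, where $M\ge 2$, then some multiple $\lambda w$ with $1\le\lambda\Delta\le 360M$ is within $\ell_1$-distance $O(\tau^{-1}\log M)$ of an integer vector. This estimate is independent of the number of players, and its order is best possible. Conversely, with at least two players, a distance of at most one forces a diameter of at least $1/(\lambda+1)$. For integer weights satisfying an explicit arithmetic condition we determine the diameter up to an absolute factor and show that the nucleolus equals the normalized weights. Further applications concern randomly perturbed weights and Penrose's limit theorem.
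\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}

Suppose that a company has $101$ owners, each holding between $1000$ and $1009$ shares, and that it decides by a majority of the shares. Any $51$ owners hold at least $51000$ shares and any $50$ hold at most $50450$. So decisions are in effect made by counting heads, and the list of winning coalitions does not reveal who owns more than whom. The reason is arithmetic: all holdings are close to multiples of one large unit, here $1000$ shares. In this paper we show that, in a quantitative sense, nothing else can hide the weights of a voting rule.

The normalized weight vectors that represent a given weighted game $v$ form, after taking the closure, its weight polytope $\W(v)$. The $\ell_1$-diameter of this polytope tells how accurately the game determines its weights. It is tied to the question of when voting power is proportional to weight, which has been studied for the Shapley--Shubik index \cite{neyman}, the Penrose--Banzhaf index \cite{lindner}, and the nucleolus \cite{knn}. If the diameter is large, then no power index is close to all representations. If it is small, then every representation-compatible index \cite{kaniovski} is close to all of them.

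Let $w$ be a normalized weight vector with maximum entry $\Delta$, let $q\in(0,1)$ be the quota, and put $\tau=\min\{q,1-q\}$. Kurz \cite{kurz} proved that the diameter is $O(\Delta/\tau)$ and that no better order can be derived from $q$ and $\Delta$ alone. He expected most games to have a far smaller diameter and asked for other parameters of a representation that yield tight upper bounds.

We answer with a Diophantine parameter. Let $\Lambda_L(w)$ be the least $\lambda\ge1/\Delta$ for which $\lambda w$ is within $\ell_1$-distance $L$ of an integer vector. Our main result, Theorem~\ref{thm_main}, states that for at least two players and every $L>0$,
\begin{equation}
\label{eq_main}
\frac{1}{\Lambda_1(w)+1}\le\diam(\W([q;w]))\le\frac{360}{\tau}\max\left\{\frac{1}{\Lambda_L(w)},\ \Delta e^{-c_0\tau L}\right\},
\end{equation}
where $c_0=10^{-8}$. Both terms of the maximum are at most $\Delta$, so Kurz's bound is recovered up to the constant, but they can be exponentially small in the number $n$ of players. The exponential term cannot be omitted, and its exponent is optimal up to the value of $c_0$. The method has the following consequences.
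\begin{itemize}
\item For integer weights with sum $Z$ and integer quota $0<Q<Z$ that stay away from all coarser lattices, in the sense of~(\ref{eq_integer}), the diameter has exact order $1/\min\{Q,Z-Q\}$ and the nucleolus equals the normalized weights. Unlike the coincidence criterion of \cite{knn}, this does not require any weight to be repeated.
\item For quotas bounded away from $0$ and $1$, independent uniform noise of size between $C/n$ and $1$, relative to the maximum weight, makes the diameter exponentially small with high probability. The order $1/n$ cannot be lowered.
\item For a bounded sequence of positive weights with divergent sum, and a fixed quota in $(0,1)$, we characterize when Penrose's limit theorem holds throughout the weight polytope for every tail of the sequence.
\end{itemize}

The parameter $\Lambda_L$ is an $\ell_1$-version of the least common denominator of Rudelson and Vershynin \cite{rv}, and the upper bound in (\ref{eq_main}) has the shape of their small ball estimate. Their parameter is Euclidean, as is appropriate for the weight of a random coalition. The weight polytope is also constrained by very untypical coalitions, which is why the $\ell_1$-distance is decisive here. Diophantine approximation in $\ell_1$ is also used in work on the Chv\'atal rank \cite{delpia,rs}.

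Our proof finds long intervals that are densely filled by subset sums. Arithmetic conditions of a similar kind are familiar from the theory of complete sequences \cite{bergelson,cassels}. A recent inverse theorem for short sums of residues \cite[Section 3.1]{chen} yields a frequency that is small on a fixed fraction of the summands, whereas we have to control the total error of all of them. We use three ideas from elsewhere. The first is to measure the growth of subset sums by translations \cite{eh,olson}. The second is a theorem of Bobkov, Chistyakov, and G\"otze on threefold convolutions \cite[Proposition 4.1]{bcg}, of which we prove a finite-difference version. The third is the greedy coalition of \cite{kurz,knn}, which we complete to a prescribed weight much as knapsack solutions are completed in \cite{rs}.

Section~\ref{sec_def} fixes the notation. Lower bounds are given in Section~\ref{sec_lower}. Section~\ref{sec_sums} treats subset sums, and Section~\ref{sec_upper} derives the upper bounds. Applications follow in Section~\ref{sec_appl} and open questions in Section~\ref{sec_concl}. Two elementary computations are carried out in an appendix.

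\section{The weight polytope and approximate denominators}
\label{sec_def}

Let $N=\{1,\dots,n\}$, where $n\ge2$, be the set of players. For $x\in\R^n$ and a coalition $S\subseteq N$ we write $x(S)=\sum_{i\in S}x_i$. A vector $x$ is \emph{normalized} if it is non-negative and $x(N)=1$. Throughout, $w$ is normalized, $0<q<1$, and
$$
\Delta=\max_i w_i,\qquad \tau=\min\{q,1-q\}.
$$
In the \emph{weighted game} $v=[q;w]$ a coalition $S$ is \emph{winning} if $w(S)\ge q$ and \emph{losing} otherwise. The \emph{weight polytope} $\W(v)$ consists of the normalized vectors $x$ with $x(S)\ge x(T)$ for all winning $S$ and all losing $T$. Diameters refer to $\Vert\cdot\Vert_1$.

The \emph{least core} $\LC(v)$ consists of the normalized vectors $x$ that maximize the minimum of $x(S)$ over the winning coalitions $S$. Comparison with $w$ shows that $x(S)\ge q$ for all $x\in\LC(v)$ and all winning $S$. If $\Delta<q$, then the imputations of $v$ are exactly the normalized vectors, so the nucleolus \cite{schmeidler} belongs to $\LC(v)$.

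We write $\nd{t}$ for the distance from $t$ to the nearest integer. Logarithms are natural.

\begin{Definition}
For $\lambda\in\R$ let $F_w(\lambda)=\sum_{i\in N}\nd{\lambda w_i}$, the $\ell_1$-distance from $\lambda w$ to $\Z^n$. The \emph{approximate denominator} of $w$ with tolerance $L>0$ is
$$
\Lambda_L(w)=\min\{\lambda\ge1/\Delta\mid F_w(\lambda)\le L\}.
$$
\end{Definition}

The minimum exists by continuity and Dirichlet's approximation theorem. The function $F_w$ is even, and for positive integers $m$ we have
\begin{equation}
\label{eq_F}
F_w(\lambda)\le|\lambda|\qquad\text{and}\qquad F_w(m\lambda)\le mF_w(\lambda).
\end{equation}

\section{Lower bounds for the diameter}
\label{sec_lower}

We begin with the mechanism behind the example of the introduction.

\begin{Lemma}
\label{lem_lower}
We have $\diam(\W([q;w]))\ge1/(\Lambda_1(w)+1)$.
\end{Lemma}
\begin{proof}
Let $\lambda=\Lambda_1(w)$, let $z_i$ be an integer nearest to $\lambda w_i$, and put $Z=z(N)$. Then $z\ge0$ and $1\le Z\le\lambda+1$. For winning $S$ and losing $T$ we have
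$$
z(S)-z(T)\ge\lambda\bigl(w(S)-w(T)\bigr)-1>-1.
$$
Hence $z(S)\ge z(T)$, that is, $z/Z\in\W(v)$.

All normalized vectors near $w$ lie in $\W(v)$, so we can choose $x\in\W(v)$ with $x\ne z/Z$. Let $u$ be the positive multiple of $x-z/Z$ with $\Vert u\Vert_1=1$. Then $u(N)=0$. Moreover $z+u\ge0$, because $u_i\ge0$ whenever $z_i=0$. Let $S$ be winning and $T$ be losing. If $z(S)=z(T)$, then $u(S)\ge u(T)$. Otherwise $z(S)-z(T)\ge1\ge u(T)-u(S)$. Thus $(z+u)/Z\in\W(v)$, and this point has distance $1/Z$ from $z/Z$.
\end{proof}

A gap between the winning and the losing weights gives a second bound, which is sensitive to the quota.

\begin{Lemma}
\label{lem_gap}
Let $\Delta\le\frac13$ and $0\le\beta<\alpha\le1$. If all winning coalitions of $v=[q;w]$ have weight at least $\alpha$ and all losing coalitions have weight at most $\beta$, then
$$
\diam(\W(v))\ge\frac43\cdot\frac{\alpha-\beta}{\min\{\alpha+\beta,\,2-\alpha-\beta\}}.
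$$
\end{Lemma}
\begin{proof}
Adding players one at a time, and passing to the complement if necessary, we find a coalition $P$ with $\frac13\le w(P)\le\frac12$. Set $u_i=w_i$ for $i\in P$ and $u_i=-w_iw(P)/(1-w(P))$ otherwise. Then $u(N)=0$, $|u_i|\le w_i$, and $\Vert u\Vert_1\ge\frac23$. For $0\le\varepsilon\le1$ both vectors $x=w\pm\varepsilon u$ are normalized. Let $S$ be winning and $T$ be losing. If $\varepsilon=\frac{\alpha-\beta}{\alpha+\beta}$, then
$$
x(S)\ge(1-\varepsilon)\alpha=(1+\varepsilon)\beta\ge x(T).
$$
If $\varepsilon=\frac{\alpha-\beta}{2-\alpha-\beta}$, then
$$
x(N\setminus S)\le(1+\varepsilon)(1-\alpha)=(1-\varepsilon)(1-\beta)\le x(N\setminus T).
$$
In either case both vectors lie in $\W(v)$, and their distance is at least $\frac43\varepsilon$.
\end{proof}

To see that the exponential term in (\ref{eq_main}) is needed we use random weights.

\begin{Lemma}
\label{lem_random}
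Let $n$ be sufficiently large, $a\in[0,1]^n$, and $1/n\le\sigma\le1$. Put $b_i=a_i+\sigma\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. With probability at least $1-2^{-n}$ we have
$$
\sum_{i=1}^n\nd{\theta b_i}\ge\frac{n}{1000}\min\{1,\sigma\theta\}\qquad\text{for all }\tfrac12\le\theta\le16^n.
$$
\end{Lemma}
\begin{proof}
This is a union bound over a grid of values of $\theta$, which is worked out in the appendix.
\end{proof}

\begin{Proposition}
\label{prop_sharp}
Let $r\ge2$ be an integer and $M=4^m$, where $m$ is a sufficiently large integer. There is a game $[q;w]$ with $\frac1{4r}\le q\le\frac1r$ such that
$$
\diam(\W([q;w]))\ge\frac{\Delta}{\tau M}
\qquad\text{and}\qquad
F_w(\lambda)>\frac{\log M}{10^5\,\tau}\quad\text{for }1\le\lambda\Delta\le M^2.
$$
\end{Proposition}
\begin{proof}
By Lemma~\ref{lem_random} there are $b_1,\dots,b_m\in[1,2]$ with $\sum_j\nd{\theta b_j}\ge m/2000$ for $\frac12\le\theta\le M^2$. Take $r$ players of weight $b_j$ for each $j$. Their total weight $Z$ lies in $[rm,2rm]$.

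A coalition of weight at most $m$ has at most $m$ members, so such coalitions have at most $\binom{2m}{m}<M$ different weights. Hence $[m/2,m]$ contains an open interval of length $m/(2M)$ in which no coalition has its weight. Let $Q$ be its midpoint, and divide the weights and $Q$ by $Z$ to obtain $w$ and $q$. Then $\tau=q\in[\frac1{4r},\frac1r]$ and $\Delta/\tau\le4/m\le\frac13$. Lemma~\ref{lem_gap} gives
$$
\diam(\W([q;w]))\ge\frac43\cdot\frac{m/(2M)}{2Q}\ge\frac1{3M}\ge\frac{\Delta}{\tau M}.
$$
If $1\le\lambda\Delta\le M^2$, then $\theta=\lambda/Z$ lies in $[\frac12,M^2]$. Therefore $F_w(\lambda)\ge rm/2000\ge m/(8000\tau)$, which exceeds the stated bound.
\end{proof}

\section{Intervals in sets of subset sums}
\label{sec_sums}

For $I\subseteq N$ and $g>0$ we put
$$
\Sigma(I)=\{w(J)\mid J\subseteq I\},\qquad A_g(I)=\Sigma(I)+[0,g].
$$
Let $|A|$ denote Lebesgue measure. For a set $A$ of the form $A_g(I)$ and $t\ge0$ we define
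$$
d_A(t)=\frac{|(A+t)\setminus A|}{|A|}\in[0,1],\qquad \partial(A)=\sum_{i\in N}d_A(w_i).
$$
By $N_p$ we denote a random subset of $N$ that contains each player independently with probability $p$.

The plan is as follows. Since $A_g(N_p)$ has little room to grow with $p$, it is almost invariant under translation by the weights. A threefold convolution turns this into an $L^2$-statement without loss in the order of magnitude. Plancherel's theorem then produces either a frequency at which $F_w$ is small or a long interval.

\begin{Lemma}
\label{lem_growth}
Let $0<g\le\Delta$ and $0<\rho\le1$. There is a $p\in[\rho/2,\rho]$ with
$$
\E\,\partial(A_g(N_p))\le\frac4\rho\log\frac{2\Delta}{g}.
$$
\end{Lemma}
\begin{proof}
For any function $h$ on $2^N$, differentiation of the product measure gives
\begin{align*}
\frac{d}{dp}\E\,h(N_p)&=\sum_{i\in N}\E\bigl[h(N_p\cup\{i\})-h(N_p\setminus\{i\})\bigr]\\
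&=\frac1p\,\E\sum_{i\in N_p}\bigl[h(N_p)-h(N_p\setminus\{i\})\bigr].
\end{align*}
Put $\phi(p)=\E\log|A_g(N_p)|$ and $\psi(p)=\E\log(w(N_p)+\Delta)$.

Fix $i$ and let $A=A_g(N_p\setminus\{i\})$ and $A'=A_g(N_p\cup\{i\})=A\cup(A+w_i)$. Then $|A'|/|A|=1+d_A(w_i)$. From $(A'+w_i)\setminus A'\subseteq(A+2w_i)\setminus(A+w_i)$ we get $d_{A'}(w_i)\le d_A(w_i)$. The set $A_g(N_p)$ is either $A$ or $A'$, and $\log(1+d)\ge d/2$ for $0\le d\le1$. Hence
\begin{equation}
\label{eq_derivative}
\phi'(p)\ge\tfrac12\,\E\,\partial(A_g(N_p)).
\end{equation}

For $i\in I$ with $w_i>0$ we have $\log\frac{w(I)+\Delta}{w(I)+\Delta-w_i}\le\frac{w_i}{w(I)}$, so $\psi'(p)\le1/p$. Considering only the partial sums along one ordering of $I$ for the lower bound, we also have
$$
\frac g\Delta\bigl(w(I)+\Delta\bigr)\le g+\sum_{i\in I}\min\{g,w_i\}\le|A_g(I)|\le w(I)+\Delta.
$$
It follows that
$$
\phi(\rho)-\phi(\rho/2)\le\psi(\rho)-\psi(\rho/2)+\log(\Delta/g)\le\log(2\Delta/g).
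$$
The mean value theorem and (\ref{eq_derivative}) complete the proof.
\end{proof}

\begin{Lemma}
\label{lem_boxes}
Let $m_1,m_2,m_3$ be positive integers. For $k\in\Z$ let $r(k)$ be the coefficient of $X^k$ in $\prod_{j=1}^3(1+X+\dots+X^{m_j-1})$. Then
$$
\sum_{k\in\Z}\left(\sqrt{r(k)}-\sqrt{r(k-1)}\right)^2\le2(m_1+m_2+m_3).
$$
\end{Lemma}
\begin{proof}
The second differences of $r$ are at most $2$, which bounds each summand by $2$. The details are in the appendix.
\end{proof}

The next lemma is the finite-difference version of \cite[Proposition 4.1]{bcg}. Its point is that the right-hand side is linear. For a single set in place of three, the left-hand side would be $\sqrt{2d_A(t)}$.

\begin{Lemma}
\label{lem_three}
Let $A_1,A_2,A_3$ be sets of the form $A_g(I)$ and let
$$
f=\left(\frac{\mathbf 1_{A_1}*\mathbf 1_{A_2}*\mathbf 1_{A_3}}{|A_1|\,|A_2|\,|A_3|}\right)^{1/2}.
$$
Then $\Vert f-f(\cdot-t)\Vert_2\le d_{A_1}(t)+d_{A_2}(t)+d_{A_3}(t)$ for all $t\ge0$.
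\end{Lemma}
\begin{proof}
Let $t>0$ and $d_j=d_{A_j}(t)$. We split $A_j$ into maximal arithmetic progressions with difference $t$. Let $R_{j,m}$ be the set of first elements of those progressions that have exactly $m$ terms. These sets are measurable, and
\begin{equation}
\label{eq_runs}
\sum_m|R_{j,m}|=|A_j\setminus(A_j+t)|=d_j|A_j|,\qquad\sum_m m|R_{j,m}|=|A_j|.
\end{equation}
For $\mathbf m=(m_1,m_2,m_3)$ let $r_{\mathbf m}$ be the sequence of Lemma~\ref{lem_boxes} and let $h_{\mathbf m}=\mathbf 1_{R_{1,m_1}}*\mathbf 1_{R_{2,m_2}}*\mathbf 1_{R_{3,m_3}}$. The function $P=\mathbf 1_{A_1}*\mathbf 1_{A_2}*\mathbf 1_{A_3}$ satisfies
$$
P(x)=\sum_{\mathbf m,k}r_{\mathbf m}(k)h_{\mathbf m}(x-kt),\qquad
P(x-t)=\sum_{\mathbf m,k}r_{\mathbf m}(k-1)h_{\mathbf m}(x-kt).
$$
The triangle inequality in $\ell_2$ gives
$$
\left(\sqrt{P(x)}-\sqrt{P(x-t)}\right)^2\le\sum_{\mathbf m,k}\left(\sqrt{r_{\mathbf m}(k)}-\sqrt{r_{\mathbf m}(k-1)}\right)^2h_{\mathbf m}(x-kt).
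$$
By Lemma~\ref{lem_boxes}, the integral of the right-hand side is at most
$$
2\sum_{\mathbf m}(m_1+m_2+m_3)\,|R_{1,m_1}|\,|R_{2,m_2}|\,|R_{3,m_3}|.
$$
Using (\ref{eq_runs}) and dividing by $|A_1||A_2||A_3|$ we obtain
$$
\Vert f-f(\cdot-t)\Vert_2^2\le2(d_2d_3+d_1d_3+d_1d_2)\le(d_1+d_2+d_3)^2.
$$
\end{proof}

\begin{Proposition}
\label{prop_interval}
Let $0<g\le\Delta$, $0<p\le1$, and $K>0$. Let $H$ be either an interval $[-h,h]$ or a progression $\{-m\delta,\dots,-\delta,0,\delta,\dots,m\delta\}$. Suppose that every $\lambda\in[0,3/g]$ satisfies
$$
F_w(\lambda)\ge K\qquad\text{or}\qquad\nd{\lambda t}\le\tfrac1{16}\ \text{ for all }t\in H.
$$
Then $A_{6g}(N_p)$ contains a translate of $H$ with probability at least
$$
1-\frac{1152}{pK}\log\frac{2\Delta}{g}.
$$
\end{Proposition}
\begin{proof}
Let $p'\le p/6$ be the number given by Lemma~\ref{lem_growth} for $\rho=p/6$. Give the players independent uniform labels $U_i\in[0,1]$ and realize $N_p$ as $\{i\mid U_i<p\}$. For $1\le j\le6$ let $I_j=\{i\mid(j-1)p'\le U_i<jp'\}$ and $A_j=A_g(I_j)$. The sets $I_j$ are disjoint, so $A_1+\dots+A_6\subseteq A_{6g}(N_p)$. Each of them is distributed as $N_{p'}$. By Markov's inequality,
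\begin{equation}
\label{eq_good}
\partial(A_1)+\dots+\partial(A_6)\le K/8
\end{equation}
holds with at least the stated probability. We fix an outcome satisfying (\ref{eq_good}).

Let $f$ be as in Lemma~\ref{lem_three} and $\hat f(\lambda)=\int f(x)e^{-2\pi i\lambda x}\,dx$. Since $\Vert f\Vert_2=1$, the function $|\hat f|^2$ is the density of a real random variable $\zeta$. For the rest of the proof, probabilities and expectations refer to $\zeta$. Plancherel's theorem and Lemma~\ref{lem_three} give
\begin{equation}
\label{eq_plancherel}
\left(\E\,4\sin^2(\pi\zeta t)\right)^{1/2}\le d_{A_1}(t)+d_{A_2}(t)+d_{A_3}(t).
\end{equation}
We use this twice. First take $t=w_i$, use $|\sin\pi s|\ge2\nd{s}$ and the Cauchy--Schwarz inequality, and sum over $i$. By (\ref{eq_good}) this gives $\E F_w(\zeta)\le K/32$, so $\Pr(F_w(\zeta)\ge K)\le\frac1{32}$. Second, $A_j$ has at most $|A_j|/g$ components, so $d_{A_j}(t)\le t/g$. Dividing (\ref{eq_plancherel}) by $t$ and letting $t\to0$, we get $4\pi^2\E\zeta^2\le9/g^2$ from Fatou's lemma. Hence $\Pr(|\zeta|>3/g)\le\frac1{4\pi^2}<\frac1{32}$.

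By the hypothesis, with probability at least $\frac{15}{16}$ we have $\cos(2\pi\zeta t)\ge\cos\frac\pi8>\frac9{10}$ for all $t\in H$. Thus, for all $t\in H$,
$$
\int f(x)f(x+t)\,dx=\E\cos(2\pi\zeta t)\ge\frac{15}{16}\cdot\frac9{10}-\frac1{16}>\frac34.
$$
The function $f$ vanishes outside $E=A_1+A_2+A_3$, so
$$
2f(x)f(x+t)\le f(x)^2\,\mathbf 1_E(x+t)+f(x+t)^2\,\mathbf 1_E(x).
$$
Let $\nu$ be the uniform probability measure on $H$. Integrating and using the symmetry of $\nu$, we obtain
$$
\int f(x)^2\,\nu(\{t\in H\mid x+t\in E\})\,dx>\frac34.
$$
So there are $x_1\in\R$ and $H_1\subseteq H$ with $\nu(H_1)>\frac34$ and $x_1+H_1\subseteq A_1+A_2+A_3$. In the same way we find $x_2$ and $H_2$ for $A_4+A_5+A_6$.

Let $y\in H$. The sets $H_1$ and $y-H_2$ lie in $H\cup(y+H)$, whose length or cardinality is at most $\frac32$ times that of $H$. Therefore they intersect, that is, $y\in H_1+H_2$. This proves $x_1+x_2+H\subseteq A_1+\dots+A_6$.
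\end{proof}

\section{Upper bounds for the diameter}
\label{sec_upper}

The greedy coalitions in \cite{kurz,knn} miss the quota by up to $\Delta$, and this is the source of the factor $\Delta$ in the known bounds. We set aside a small random group of players and use it to correct the miss.

\begin{Lemma}
\label{lem_greedy}
Let $0<\gamma\le\tau/8$, and suppose that $A_\gamma(N_{\tau/32})$ contains a closed interval of length $\Delta$ with probability greater than $\frac12$. Let $x$ be normalized, $u=x-w$, and $|y-q|\le\gamma$. Then there are coalitions $S$ and $T$ with $w(S),w(T)\in[y-\frac\gamma2,y+\frac\gamma2]$ and
$$
u(S)\le-\frac\tau8\Vert u\Vert_1,\qquad u(T)\ge\frac\tau8\Vert u\Vert_1.
$$
Consequently, $\Vert x-w\Vert_1\le10\gamma/\tau$ for all $x\in\W(v)\cup\LC(v)$.
\end{Lemma}
\begin{proof}
By Markov's inequality, each of the conditions
$$
w(I)\le\frac\tau8,\qquad\sum_{i\in I}|u_i|\le\frac\tau8\Vert u\Vert_1
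$$
fails for $I=N_{\tau/32}$ with probability at most $\frac14$. So we can fix a set $I$ that satisfies both and for which $A_\gamma(I)$ contains an interval $[\alpha,\alpha+\Delta]$. Note that $0\le\alpha\le w(I)+\gamma\le\tau/4$.

Order the players by increasing $u_i/w_i$. Players with $w_i=0$ have $u_i\ge0$ and are put last. We claim that every initial segment $P$ satisfies
\begin{equation}
\label{eq_segment}
u(P)\le-\tfrac12\min\{w(P),1-w(P)\}\,\Vert u\Vert_1.
\end{equation}
The set $S^-=\{i\mid u_i<0\}$ is an initial segment, and with $S^+=N\setminus S^-$ we have $u(S^+)=-u(S^-)=\frac12\Vert u\Vert_1$. If $P\subseteq S^-$, then the ordering gives $u(P)\le u(P)w(S^-)\le u(S^-)w(P)$. Otherwise $P'=N\setminus P$ is a final segment of $S^+$, and $-u(P)=u(P')\ge u(P')w(S^+)\ge u(S^+)w(P')$. This proves (\ref{eq_segment}).

As $P$ runs through the initial segments, $w(P\setminus I)$ increases from $0$ to $1-w(I)$ in steps of at most $\Delta$. The number $y+\frac\gamma2-\alpha$ lies in this range. So for some $P$ we have $y+\frac\gamma2-w(P\setminus I)\in[\alpha,\alpha+\Delta]\subseteq A_\gamma(I)$. Hence there is a $J\subseteq I$ such that $S=(P\setminus I)\cup J$ satisfies $|w(S)-y|\le\frac\gamma2$. The coalitions $S$ and $P$ differ only inside $I$, so $|w(P)-q|\le\frac\tau8+\frac32\gamma\le\frac\tau2$. Now (\ref{eq_segment}) yields
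$$
u(S)\le u(P)+\sum_{i\in I}|u_i|\le-\frac\tau4\Vert u\Vert_1+\frac\tau8\Vert u\Vert_1=-\frac\tau8\Vert u\Vert_1.
$$
To get $T$, apply this with $1-q$ and $1-y$ in place of $q$ and $y$ and take the complement.

For the last statement, take $S$ for $y=q+\frac\gamma2$ and $T$ for $y=q-\gamma$. Then $S$ is winning and $T$ is losing. If $x\in\W(v)$, then $0\le x(S)-x(T)\le\frac52\gamma-\frac\tau4\Vert u\Vert_1$. If $x\in\LC(v)$, then $q\le x(S)\le q+\gamma-\frac\tau8\Vert u\Vert_1$.
\end{proof}

If $\Delta\le\tau/8$, then the lemma applies with $\gamma=\Delta$. Otherwise $16\Delta/\tau>2$. So we recover, with a weaker constant, the known bound
\begin{equation}
\label{eq_base}
\Vert x-w\Vert_1\le16\Delta/\tau\qquad\text{for all }x\in\W(v)\cup\LC(v).
\end{equation}
Proposition~\ref{prop_interval} allows much smaller values of $\gamma$, and it can be applied at several scales in succession.

\begin{Theorem}
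\label{thm_scales}
Let $k\ge1$ and $\lambda_0=1/\Delta$. For $1\le j\le k$ let $\lambda_j\ge3\lambda_{j-1}$, and let $K_j>0$ be a lower bound for $F_w$ on $[\lambda_{j-1},\lambda_j]$. If
\begin{equation}
\label{eq_scales}
\sum_{j=1}^k\sqrt{\frac{\log(\lambda_j\Delta)}{K_j}}\le10^{-4}\sqrt\tau,
\end{equation}
then $\Delta\le10^{-8}\tau$, and all $x\in\W(v)\cup\LC(v)$ satisfy $\Vert x-w\Vert_1\le180/(\tau\lambda_k)$.
\end{Theorem}
\begin{proof}
By (\ref{eq_scales}) and (\ref{eq_F}) we have $10^8/\tau\le K_1\le F_w(1/\Delta)\le1/\Delta$, which is the first claim.

Let $\varepsilon_j$ be the $j$th summand in (\ref{eq_scales}) and let $\varepsilon$ be their sum. Put $p_j=\tau\varepsilon_j/(32\varepsilon)$ for $1\le j\le k$ and $\gamma_j=18/\lambda_j$ for $0\le j\le k$. Using uniform labels, we write $N_{\tau/32}$ as a disjoint union of sets $I_1,\dots,I_k$, where $I_j$ is distributed as $N_{p_j}$.

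We apply Proposition~\ref{prop_interval} to $I_j$ with
$$
g=3/\lambda_j\le\Delta,\qquad H=[-9/\lambda_{j-1},9/\lambda_{j-1}],\qquad K=K_j/144.
$$
To check its hypothesis, let $0\le\lambda\le\lambda_j$. If $\lambda\le\lambda_{j-1}/144$, then $|\lambda t|\le\frac1{16}$ for all $t\in H$. Otherwise $m=\lceil\lambda_{j-1}/\lambda\rceil$ is at most $144$ and $m\lambda\in[\lambda_{j-1},\lambda_j]$, so $F_w(\lambda)\ge K$ by (\ref{eq_F}). Thus, outside an event of probability at most
$$
\sum_{j=1}^k\frac{1152\cdot144\,\varepsilon_j^2}{p_j}=\frac{1152\cdot144\cdot32\,\varepsilon^2}{\tau}<\frac12,
$$
the set $A_{\gamma_j}(I_j)$ contains a translate of $[0,\gamma_{j-1}]$ for every $j$.

In that case $A_{\gamma_j}(I_1\cup\dots\cup I_j)$ contains a translate of $A_{\gamma_{j-1}}(I_1\cup\dots\cup I_{j-1})$ for every $j$. By induction, $A_{\gamma_k}(N_{\tau/32})$ contains a translate of $[0,\gamma_0]=[0,18\Delta]$. Since $\gamma_k\le6\Delta\le\tau/8$, Lemma~\ref{lem_greedy} applies with $\gamma=\gamma_k$.
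\end{proof}

\begin{Theorem}
\label{thm_main}
Let $v=[q;w]$ have $n\ge2$ players, normalized weights, and $0<q<1$. Let $c_0=10^{-8}$. For all $L>0$ and all $x\in\W(v)\cup\LC(v)$ we have
$$
\Vert x-w\Vert_1\le\frac{180}{\tau}\max\left\{\frac1{\Lambda_L(w)},\ \Delta e^{-c_0\tau L}\right\}.
$$
Moreover, the diameter of $\W(v)$ satisfies both inequalities in (\ref{eq_main}).
\end{Theorem}
\begin{proof}
With $M=\min\{\Delta\Lambda_L(w),e^{c_0\tau L}\}$ the claimed bound is $180\Delta/(\tau M)$. If $M<3$, it follows from (\ref{eq_base}). If $M\ge3$, then $F_w\ge L$ on $[1/\Delta,M/\Delta]$, and Theorem~\ref{thm_scales} applies with $k=1$, $\lambda_1=M/\Delta$, and $K_1=L$. The triangle inequality and Lemma~\ref{lem_lower} give (\ref{eq_main}).
\end{proof}

Read in the opposite direction, this is the inverse theorem of the title.

\begin{Corollary}
\label{cor_inverse}
If $M\ge1$ and $\diam(\W([q;w]))\ge\Delta/(\tau M)$, then there are $\lambda\in\R$ and $z\in\Z_{\ge0}^n\setminus\{0\}$ with
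$$
1\le\lambda\Delta\le360M\qquad\text{and}\qquad\Vert\lambda w-z\Vert_1\le\frac{10^8}{\tau}\log(400M).
$$
\end{Corollary}
\begin{proof}
For $L=10^8\tau^{-1}\log(400M)$ we have $360\tau^{-1}\Delta e^{-c_0\tau L}<\Delta/(\tau M)$. So (\ref{eq_main}) forces $\Lambda_L(w)\le360M/\Delta$, and we take $\lambda=\Lambda_L(w)$.
\end{proof}

By Proposition~\ref{prop_sharp}, the order $\tau^{-1}\log M$ is optimal in $\tau$ and $M$ simultaneously, even if $\lambda\Delta$ may be as large as $M^2$. At a small cost, the tolerance can be made to depend on $\lambda$ instead of on the diameter.

\begin{Corollary}
\label{cor_one}
For each $\eta>0$ there is a constant $C_\eta$ with the following property. If $\Lambda$ is the least $\lambda\ge1/\Delta$ with $F_w(\lambda)\le C_\eta\tau^{-1}\log^{1+\eta}(3\lambda\Delta)$, then $\diam(\W([q;w]))\le360/(\tau\Lambda)$.
\end{Corollary}
\begin{proof}
If $\Lambda\Delta<3$, use (\ref{eq_base}). Otherwise let $k\ge1$ be maximal with $3^{2^k-1}\le\Lambda\Delta$. Put $\lambda_j=3^{2^j-1}/\Delta$ for $j<k$ and $\lambda_k=\Lambda$. Then $\log(\lambda_j\Delta)\le2^{j+1}\log3$, and we can take $K_j=C_\eta\tau^{-1}(2^{j-1}\log3)^{1+\eta}$. The $j$th summand in (\ref{eq_scales}) is at most $2^{1-(j-1)\eta/2}\sqrt{\tau/C_\eta}$. So Theorem~\ref{thm_scales} applies if $C_\eta$ is large enough.
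\end{proof}

For integer weights the progression case of Proposition~\ref{prop_interval} lets us hit the quota exactly. This gives matching bounds for individual games.

\begin{Theorem}
\label{thm_integer}
Let $z\in\Z_{\ge0}^n$ have maximum entry $B$ and sum $Z$. Let $Q$ be an integer with $0<Q<Z$, and put $v=[Q/Z;z/Z]$ and $\tau=\min\{Q,Z-Q\}/Z$. Suppose that
\begin{equation}
\label{eq_integer}
\sum_{i\in N}\nd{\theta z_i}\ge\frac{10^7}{\tau}\log(2B)\qquad\text{for all }\frac1{2B}\le\theta\le\frac12.
\end{equation}
Then
$$
\frac{4}{9\min\{Q,Z-Q\}}\le\diam(\W(v))\le\frac{8}{\min\{Q,Z-Q\}}.
$$
Moreover, $\LC(v)=\{z/Z\}$, and $z/Z$ is the nucleolus of $v$.
\end{Theorem}
\begin{proof}
Let $w=z/Z$ and $q=Q/Z$, and let $K_0$ be the right-hand side of (\ref{eq_integer}). The function $\theta\mapsto F_w(\theta Z)$ is even, has period one, and equals $\theta Z$ on $[0,\frac1{2B}]$. Hence $Z/(2B)\ge K_0$, so $\Delta=B/Z\le10^{-7}\tau$. It also follows that $F_w(\theta Z)\ge K_0/8$ whenever $\nd\theta\ge\frac1{16B}$. For all other $\theta$ we have $\nd{\theta k}\le\frac1{16}$ for all integers $k$ with $|k|\le B$.

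So Proposition~\ref{prop_interval} applies with $H=\frac1Z\{-B,\dots,B\}$, $g=\frac1{7Z}$, $p=\tau/32$, and $K=K_0/8$. Its failure probability is at most
$$
\frac{1152\cdot256}{10^7}\cdot\frac{\log(14B)}{\log(2B)}<\frac12.
$$
Suppose that $A_{6g}(N_p)$ contains a translate of $H$. Since $6g<1/Z$, rounding down to multiples of $1/Z$ shows that $\Sigma(N_p)$ contains $2B+1$ consecutive such multiples. Thus Lemma~\ref{lem_greedy} applies with $\gamma=1/Z$.

Let $x$ be normalized and $u=x-w$. Taking $y=q$ and $y=q-1/Z$, we obtain coalitions with
$$
w(S)=q,\quad u(S)\le-\frac\tau8\Vert u\Vert_1,\qquad w(T)=q-\frac1Z,\quad u(T)\ge\frac\tau8\Vert u\Vert_1.
$$
If $x\in\W(v)$, then $x(S)\ge x(T)$ gives $\Vert u\Vert_1\le4/(\tau Z)$, and the upper bound follows. If $x\in\LC(v)$, then $x(S)\ge q$ gives $u=0$. As $\Delta<q$, this covers the nucleolus. The lower bound follows from Lemma~\ref{lem_gap} with $\alpha=Q/Z$ and $\beta=(Q-1)/Z$, since $\min\{2Q-1,2(Z-Q)+1\}\le3\min\{Q,Z-Q\}$.
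\end{proof}

Take for example $z=(n,n-1,\dots,1)$. For $n=15$ and $q=\frac35$ it is remarked in \cite{kurz} that the diameter is much smaller than the general bound. For $\frac1{2n}\le\theta\le\frac12$ we have
$$
\pi\sum_{i=1}^n\nd{i\theta}\ge\sum_{i=1}^n\sin^2(\pi i\theta)\ge\frac n2-\frac1{4\sin\pi\theta}\ge\frac n4.
$$
So (\ref{eq_integer}) holds for large $n$ if the quota is bounded away from $0$ and $1$. The diameter then has order $n^{-2}$, while $\Delta$ has order $n^{-1}$.

\section{Applications}
\label{sec_appl}

Theorem~\ref{thm_main} bounds the distance between weights and power for every index with values in $\W(v)$, such as the averaged representations of \cite{kaniovski}. If $\Delta<q$, it does so for the nucleolus as well.

For exact coincidence of the nucleolus with integer weights, \cite[Proposition 2]{knn} requires that every weight occurs more than $2tB^2/\tau$ times, where $t$ is the number of distinct weights and $B$ is the largest. Theorem~\ref{thm_integer} removes the factor $t$ and makes the dependence on $B$ almost linear, although with a large constant.

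\begin{Corollary}
\label{cor_replica}
In the notation of Theorem~\ref{thm_integer}, condition (\ref{eq_integer}) holds if $\gcd(z_1,\dots,z_n)=1$ and every weight occurs at least $2\cdot10^7\,\tau^{-1}B\log(2B)$ times. In that case the nucleolus is $z/Z$.
\end{Corollary}
\begin{proof}
Let $z_1=B$ and $\frac1{2B}\le\theta\le\frac12$. It suffices to find one $i$ with $\nd{\theta z_i}\ge\frac1{2B}$. If there is none, then $\theta z_i=k_i+e_i$ with $k_i\in\Z$ and $|e_i|<\frac1{2B}$ for all $i$. The integers $k_1z_i-k_iB=e_iB-e_1z_i$ have absolute value less than one, so they vanish. Hence $B$ divides every $k_1z_i$, and therefore $k_1$. This gives $\nd\theta\le|e_1|/B<\frac1{2B}$, a contradiction.
\end{proof}

Next we show that a very small perturbation of arbitrary weights makes the weight polytope collapse.

\begin{Theorem}
\label{thm_noise}
There are absolute constants $c,C>0$ with the following property. Let $0<\tau_0\le\frac12$ and $a\in[0,1]^n$ with $\max_ia_i=1$. Put $b_i=a_i+\sigma\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$, and $w=b/b(N)$.
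\begin{itemize}
\item[(i)] If $C/(\tau_0n)\le\sigma\le1$, then with probability at least $1-2^{-n}$ we have $\diam(\W([q;w]))\le e^{-c\tau_0n}$ for all $q\in[\tau_0,1-\tau_0]$.
\item[(ii)] If $a=(1,\dots,1)$ and $0\le\sigma\le1/n$, then $\diam(\W([q;w]))\ge1/(n+2)$ for all $q\in(0,1)$.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) We have $n\ge C$ and $1\le\max_ib_i\le2$. For large $C$, Lemma~\ref{lem_random} therefore gives, with the stated probability,
$$
F_w(\lambda)\ge\frac n{2000}\min\{1,\sigma\lambda\Delta\}\qquad\text{for }1\le\lambda\Delta\le16^n.
$$
Let $k\ge1$ be minimal with $3^{k-1}\ge1/\sigma$, and let $M=e^{c\tau_0n}$. If $c\le1$ and $C\ge9/c$, then $3^k\le9/\sigma\le c\tau_0n\le M\le16^n$. In Theorem~\ref{thm_scales} take $\lambda_j=3^j/\Delta$ and $K_j=3^{j-1}\sigma n/2000$ for $j<k$, together with $\lambda_k=M/\Delta$ and $K_k=n/2000$. The sum in (\ref{eq_scales}) is at most
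$$
\sqrt{\frac{2000\,\tau_0}{C}}\ \sum_{j\ge1}\sqrt{\frac{j\log3}{3^{j-1}}}+\sqrt{2000\,c\,\tau_0}.
$$
This is at most $10^{-4}\sqrt{\tau_0}$ if $c$ is small and $C$ is large. Hence the diameter is at most $360\Delta/(\tau M)\le1/M$.

(ii) For $\lambda=b(N)$ we have $1/\Delta\le\lambda\le n+1$ and $F_w(\lambda)\le n\sigma\le1$. Now apply Lemma~\ref{lem_lower}.
\end{proof}

Penrose's limit theorem is the assertion that ratios of power tend to ratios of weights as players are added, see \cite{lindner}. An error of order $\Delta$ is just too large to imply it for an individual player. Accordingly, the version for the nucleolus in \cite[Proposition 1]{knn} is restricted to players whose weight class keeps a positive share of the total weight. We can decide when the error is of smaller order for all tails of a sequence.

\begin{Theorem}
\label{thm_penrose}
Let $0<q<1$, and let $a_1,a_2,\dots$ be a bounded sequence of positive numbers with divergent sum. Let $v_{m,n}$ be the game with players $m,\dots,n$, weights proportional to $a_m,\dots,a_n$, and relative quota $q$. The following are equivalent.
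\begin{itemize}
\item[(i)] $\sum_i\nd{\theta a_i}=\infty$ for every $\theta>0$.
\item[(ii)] For every $m$ we have $(a_m+\dots+a_n)\diam(\W(v_{m,n}))\to0$ as $n\to\infty$.
\item[(iii)] For every $m$, every choice of $x^{(n)}\in\W(v_{m,n})$, and all $i,j\ge m$ we have $x_i^{(n)}/x_j^{(n)}\to a_i/a_j$ as $n\to\infty$.
\end{itemize}
Under these conditions the limit in (iii) also holds for the nucleolus.
\end{Theorem}
\begin{proof}
Assume (i). Fix $m$, put $s_n=a_m+\dots+a_n$, and let $w$ be the normalized weight vector of $v_{m,n}$. Then $a_m\le s_n\Delta\le a^*:=\sup_ia_i$. Let $L,M\ge1$. The partial sums in (i) are continuous in $\theta$ and non-decreasing in $n$. By compactness, for large $n$ we have $F_w(\theta s_n)>L$ for all $\theta\in[1/a^*,M/a_m]$, and so $\Lambda_L(w)\ge M/\Delta$. As $L$ and $M$ are arbitrary, Theorem~\ref{thm_main} shows that $s_n\Vert x-w\Vert_1\to0$ uniformly in $x\in\W(v_{m,n})\cup\LC(v_{m,n})$. This proves (ii). Since $\Delta<q$ for large $n$, it also proves the statement on the nucleolus.

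If (ii) holds, then $s_nx_i^{(n)}\to a_i$ for each $i\ge m$, which gives (iii).

Finally, assume (iii) and suppose that the series in (i) converges for some $\theta>0$. Choose $m$ with $\sum_{i\ge m}\nd{\theta a_i}\le1$, and let $z_i$ be an integer nearest to $\theta a_i$. Since $\sum_i a_i$ diverges, $z_j>0$ for some $j\ge m$. As in the proof of Lemma~\ref{lem_lower}, the normalization of $(z_m,\dots,z_n)$ lies in $\W(v_{m,n})$ for $n>j$. By (iii), $z_i/z_j=a_i/a_j$ for all $i\ge m$. Hence $z(S)\ge z(T)+1$ for all winning $S$ and losing $T$. So we may increase $z_j$ by one and still obtain, after normalization, a point of $\W(v_{m,n})$. These points contradict (iii).
\end{proof}

For instance, (i) holds for $a_i=1+1/i$ and fails for $a_i=1+1/i^2$. In both cases $\sum_i\nd{a_i}^2$ converges, so the corresponding Euclidean condition would not separate them.

The argument of Section~\ref{sec_sums} also gives a covering criterion that may be useful outside voting theory.

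\begin{Proposition}
\label{prop_group}
Let $a_1,\dots,a_n$ be elements of a finite abelian group $G$. If $\sum_i\nd{\chi(a_i)}>36\log|G|$ for every non-zero homomorphism $\chi\colon G\to\R/\Z$, then every element of $G$ is of the form $\sum_{i\in S}a_i$.
\end{Proposition}
\begin{proof}
We use counting measure and the sets $\Sigma(I)\subseteq G$ in place of $A_g(I)$. Inequality (\ref{eq_derivative}) holds with the same proof, and $0\le\phi\le\log|G|$. So $\E\,\partial(\Sigma(N_p))\le12\log|G|$ for some $p\le\frac16$. Hence there are disjoint sets $I_1,\dots,I_6$ such that the sets $A_j=\Sigma(I_j)$ satisfy $\sum_j\partial(A_j)\le72\log|G|$.

Lemma~\ref{lem_three} also remains valid. The only change is that $A_j$ may contain full cosets of the subgroup generated by $t$. They add the same non-negative term to $P(x)$ and $P(x-t)$, which can only decrease the difference of the square roots, and they turn the second identity of (\ref{eq_runs}) into an upper bound.

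Let $\chi$ be a random homomorphism with distribution $|\hat f|^2/|G|$. As in Proposition~\ref{prop_interval}, we get $\E\sum_i\nd{\chi(a_i)}\le18\log|G|$. The hypothesis and the Cauchy--Schwarz inequality now give
$$
\frac12<\Pr(\chi=0)=\frac{1}{|G|}\Bigl(\sum_xf(x)\Bigr)^2\le\frac{|A_1+A_2+A_3|}{|G|}.
$$
The same holds for $A_4+A_5+A_6$. Two subsets with more than $|G|/2$ elements each have sum $G$.
\end{proof}

\section{Conclusion}
\label{sec_concl}

We have bounded the diameter of the weight polytope from above and below by approximate denominators of the weight vector. The worst case examples for the bound $O(\Delta/\tau)$ in \cite{kurz} are built from equal weights. Corollary~\ref{cor_inverse} shows that every game that comes close to this bound has weights near a coarse lattice, and Proposition~\ref{prop_sharp} shows that our estimate of this distance has the right order. For the integer weights of Theorem~\ref{thm_integer} the two bounds on the diameter differ by a factor of $18$.

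The two sides of (\ref{eq_main}) use different tolerances, so they do not determine the diameter of every single game. It is also open whether Corollary~\ref{cor_one} holds with $\eta=0$. Finally, our constants are far too large for committees of realistic size. Reducing them would make Theorem~\ref{thm_integer} a practical test for the equality of nucleolus and weights.

\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{lem_random}]
Fix $\theta\ge\frac12$ and put $s=\min\{1,\sigma\theta\}\ge\frac1{2n}$. The variable $\theta b_i$ is uniform on an interval of length $\sigma\theta$. Modulo one it has a density bounded by $\lceil\sigma\theta\rceil/(\sigma\theta)\le2/s$, so $\nd{\theta b_i}$ has a density bounded by $4/s$. The simplex $\{y\in\R_{\ge0}^n\mid\sum_iy_i\le t\}$ has volume $t^n/n!$. Therefore
$$
\Pr\left(\sum_i\nd{\theta b_i}\le\frac{2sn}{1000}\right)\le\frac{(8n/1000)^n}{n!}\le\left(\frac{8e}{1000}\right)^n\le45^{-n}.
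$$
We apply this to all multiples of $1/(4000n)$ in $[\frac12,16^n]$. The total failure probability is at most $4000n(16/45)^n$, which is at most $2^{-n}$ for large $n$.

Now round an arbitrary $\theta\in[\frac12,16^n]$ up to the next such multiple. This does not decrease $s$. Since $b(N)\le2n$, it changes $\sum_i\nd{\theta b_i}$ by at most $1/2000\le sn/1000$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_boxes}]
Multiplying the generating polynomial of $r$ by $(1-X)^2$ gives
$$
(1-X^{m_1}-X^{m_2}+X^{m_1+m_2})(1+X+\dots+X^{m_3-1}).
$$
All its coefficients are at most $2$, so $r(k+1)-2r(k)+r(k-1)\le2$ for all $k\in\Z$.

Fix $k$ and let $s=r(k+1)-r(k)$. Then $r(k-i+1)-r(k-i)\ge s-2i$ for all $i\ge1$. Summing over $1\le i\le l$ and using $r(k-l)\ge0$, we get $r(k)\ge ls-l(l+1)$. For $l=\lfloor\sqrt{r(k)}\rfloor+1$ this yields
$$
s\le\frac{r(k)}{l}+l+1\le2\sqrt{r(k)}+2,
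$$
and hence $\sqrt{r(k+1)}\le\sqrt{r(k)}+\sqrt2$. The same argument applies to the reversed sequence. So every summand in the lemma is at most $2$. As $r$ is supported on $\{0,\dots,m_1+m_2+m_3-3\}$, fewer than $m_1+m_2+m_3$ summands are non-zero.
\end{proof}

\end{document}
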